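# Near-optimal deterministic incentive-compatible mechanisms for mobility-as-a-service systems with advance booking and bounded trip durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mobility-as-a-Service (MaaS) regulator allocates reusable capacity to users who bid on several travel options, and must do so without knowing future demand. We show that a rolling horizon can deliver near-optimal welfare with exact incentives and no randomization. We assume that every trip lasts at most $L$ time slots, that each user has quasi-linear utility and makes one request with one departure slot, and that requests are booked $W$ slots ahead. For every $\varepsilon\in(0,1)$, we give a deterministic mechanism with $W=O(L\varepsilon^{-2}\log(2/\varepsilon))$ in which truthful reporting is a dominant strategy. On every instance, its welfare is at least $1-\varepsilon$ times the offline optimum. It needs no bound on values, no demand distribution and no small-request assumption. The mechanism solves integer programs, and a variant runs in polynomial time when $\varepsilon$, $L$ and the number of resources are fixed. For $L\ge2$, we also show that no deterministic weighted VCG mechanism with a finite horizon has a positive competitive ratio, and that every online algorithm needs $W=\Omega(L/\varepsilon)$ as $\varepsilon\to0$.

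**Keywords:** Auctions, Incentive-compatibility, Online resource allocation, Rolling horizon, Mobility-as-a-Service.

## 1. Introduction

A MaaS platform sells trips that occupy shared capacity for a limited time. A traveler typically has several acceptable options and a private value for each. Xi et al. (2020) modeled this as an online auction with multiple bids per user. They sought a deterministic mechanism that is incentive-compatible (IC) and has a competitive ratio independent of the range of values. Their experiments also showed that optimizing over longer batches brings welfare closer to the offline optimum.

Their analysis leaves open whether these goals can be met together. Their ratio tends to $1-1/e$ for small requests, but it refers to an offline model that takes the availability in each slot as given. Against the true offline optimum, no algorithm without look-ahead can exceed $1/L$ (Proposition 3). Their incentive argument treats the unit price as independent of a user's own bid, and it does not cover the batch optimization.

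We therefore ask the following question. *With a long enough booking horizon, can a deterministic IC mechanism obtain nearly all of the optimal welfare on every instance?* We review related work in Sections 1.1 and 1.2 and give the answer in Section 1.3.

### 1.1. Incentive-compatibility in online allocation

Dynamic versions of the Vickrey–Clarke–Groves (VCG) mechanism use a stochastic model of the future (Parkes and Singh, 2003; Bergemann and Välimäki, 2010). Online posted-price mechanisms need no such model, but their guarantees depend on bounds on the values (Awerbuch et al., 2003; Bartal et al., 2003). Hajiaghayi et al. (2005) and Azar et al. (2015) gave truthful schedulers for users with one value each. Lavi and Nisan (2015) proved a strong impossibility result for deterministic mechanisms when time windows are private. Chawla et al. (2017) switch between truthful schedulers at an additive cost proportional to the maximum value.

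When users have several private values, few deterministic IC mechanisms are known. On unrestricted domains with at least three outcomes, all are weighted VCG mechanisms, also called affine maximizers (Roberts, 1979). Exceptions in auction domains include those of Bartal et al. (2003) and Dobzinski and Nisan (2015).

### 1.2. Look-ahead and rolling horizons

The closest positive result is a folklore use of the shifting technique of Baker (1994). One cuts time into batches at a random offset and runs VCG in each batch. This gives an *expected* ratio of $1-O(L/W)$. For divisible bundles with linear values, one can average over the offsets instead, as Lin et al. (2012) do in online control. Neither method gives a deterministic guarantee for indivisible trips.

Tanaka and Gupta (2016) combine VCG payments with model predictive control and obtain approximate IC. Borodin et al. (2026) study advance notice without incentives. Hirvonen and Ranjbaran (2024) design truthful mechanisms that use only nearby information, for users with one value each.

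### 1.3. Our contributions

We assume trips of at most $L$ slots, quasi-linear utilities, and one request with one departure slot per user.

- We give a deterministic IC mechanism with competitive ratio $1-\varepsilon$ and booking horizon $O(L\varepsilon^{-2}\log(2/\varepsilon))$ (Theorem 1). The horizon does not depend on the values, the request sizes, or the numbers of users, bids and resources. To our knowledge, no such mechanism was known for any finite horizon.
- We give a polynomial-time variant for fixed $\varepsilon$, $L$ and number of resources (Corollary 1).
- We show that, for $L\ge2$, every deterministic affine maximizer with a finite horizon has competitive ratio zero (Proposition 2). Leaving the VCG family thus raises the achievable ratio from zero to nearly one.
- We show that, for $L\ge2$, a horizon of order $L/\varepsilon$ is necessary even without incentive constraints (Proposition 3).

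Section 2 describes the auction. Section 3 constructs and analyzes the mechanism, Section 4 proves the negative results, and Section 5 concludes.

## 2. Auction-based mechanisms with a booking horizon

### 2.1. Motivation

Divide time into periods of $L$ slots. If nobody departing in some period is served, the allocation problem splits there, and the earlier part can be solved without knowing the later part. The difficulty lies in choosing where to split. A fixed period may contain almost all the value. Choosing the least valuable period invites manipulation, because a user can protect her period by bidding high on an option that she expects to lose.

We instead place a *toll* on a period, so that the period is served only if it contributes more than the toll. Other periods should anticipate this toll, or they may leave capacity for users who are then rejected. However, a toll computed from a user's bid must not enter that user's own prices.

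We resolve this conflict by letting different periods see different tolls. A toll computed from earlier bids is hidden from earlier periods, and a toll computed from later bids is hidden from later periods. The construction keeps the resulting decisions jointly feasible and keeps the total toll small.

### 2.2. Problem statement

Time slots are $t=1,2,\dots$. There is a finite set $\mathcal M$ of resources, such as modes or links, with known capacities $C_{mt}$. A *bundle* $s$ has a departure slot $O(s)$ and uses $Q_s(m,t)\ge0$ units of resource $m$ in slot $t$. This quantity is zero unless $O(s)\le t<O(s)+L$.

There are finitely many users, and their number is not known in advance. User $i$ has a departure slot $O_i$ and a finite list of bundles departing at $O_i$, with values $v_i(s)\ge0$. An unlisted bundle is worth zero. To allow free disposal, it may instead be worth as much as a listed bundle that has the same departure slot and uses no more of any resource in any slot. Utility is value minus payment.

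Each user submits one request, consisting of a departure slot, a finite list of bundles departing then, and bids $b_i(s)\ge0$. Any part of the request may be false. An allocation gives each user at most one bundle from her submitted list, and it is *feasible* if it respects all capacities. Let $\mathrm{OPT}$ be the largest total value of a feasible allocation.

The pay-as-you-go setting of Xi et al. (2020) is the case of one resource. There, a bid for distance $D$ and travel time $T$ holds $D^2/T$ units during the trip. The delay and inconvenience limits determine which bundles are listed.

**Definition 1.** A mechanism has *horizon* $W$ if the bundle and payment of a user who reports departure slot $t$ depend only on requests departing by slot $t+W$. It is *IC* if, whatever the other requests are, truthful reporting maximizes each user's utility. It has *competitive ratio* $\Theta$ if its welfare under truthful reporting is at least $\Theta\cdot\mathrm{OPT}$ on every instance.

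Operationally, users book $W$ slots ahead and learn their bundle and payment by the time they depart.

### 2.3. Auction model

*Period* $k\ge1$ consists of slots $(k-1)L+1,\dots,kL$. Let $X_k$ be the set of feasible allocations to the users who report a departure in period $k$, including the empty allocation $\emptyset$. Trips departing in period $k$ end by period $k+1$. Therefore:

> **(F)** A sequence $x=(x_k)$ with $x_k\in X_k$ is feasible if and only if every pair $(x_k,x_{k+1})$ is feasible. A pair containing $\emptyset$ is always feasible.

Let $V_k(x_k)$ be the sum of the bids accepted by $x_k$. The *weight* of period $k$ is $w_k=\max_{x_k\in X_k}V_k(x_k)$, which depends only on the requests of that period. By (F), all odd periods can attain their weights simultaneously, and so can all even periods. Under truthful reporting, it follows that
$$\sum_k w_k\le 2\,\mathrm{OPT}.\tag{1}$$

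### 2.4. Tolls and user payment

A *view* is a sequence $f=(f_k)$ of nonnegative tolls. Each view defines an optimization problem.

**Model 1** (allocation with tolls).
$$\max_{x\text{ feasible}}\ F_f(x)=\sum_k\Big(V_k(x_k)-f_k\,\mathbf 1\{x_k\neq\emptyset\}\Big).$$

Order each $X_k$ using only the requests of period $k$, with $\emptyset$ first. Let $x(f)$ be the lexicographically first optimal solution. Period $z$ is *closed* in $f$ if $f_z\ge w_z$.

**Lemma 1.**

(a) *If $z$ is closed in $f$, then $x_z(f)=\emptyset$. The parts of $x(f)$ before and after $z$ are the lexicographically first optimal solutions of the two separate subproblems.*

(b) *Suppose $f$ is obtained from $g$ by raising the toll on period $u$. If $x_u(f)\ne\emptyset$, then $x(f)=x(g)$.*

*Proof.* (a) Replacing a nonempty $x_z$ by $\emptyset$ preserves feasibility, does not lower the objective, and gives a lexicographically earlier solution. Once $x_z=\emptyset$, the two parts are independent by (F).

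(b) Let the increase be $\delta\ge0$. For every feasible $y$,
$$F_g(x(f))=F_f(x(f))+\delta\ \ge\ F_f(y)+\delta\ \ge\ F_g(y).$$
Hence $x(f)$ is optimal for $g$. If $y$ is also optimal for $g$, both inequalities are tight, so $y$ is optimal for $f$ and cannot precede $x(f)$. ∎

Each period $k$ will receive its own view $f^k$, and the mechanism implements $x_k(f^k)$ in that period.

For a user $i$ of period $k$, write $f=f^k$. Let $s_i$ be her bundle in $x(f)$, with $b_i(s_i)=0$ if she is rejected. Let $\Phi^{-i}_f$ be the maximum of $F_f$ over feasible allocations that do not serve her. She pays
$$p_i=\Phi_f^{-i}-\big(F_f(x(f))-b_i(s_i)\big).\tag{2}$$
This is the usual VCG payment for the objective $F_f$. Tolls are not collected separately.

### 2.5. Auction process

At the start of each period $k$, the regulator takes three steps.

▷ **Step 1: Tolls.** Compute the view $f^k$ from the weights of the other periods, using Algorithm 1 below.

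▷ **Step 2: Allocation.** Solve Model 1 for $f^k$ and implement only the part $x_k(f^k)$.

▷ **Step 3: Payment.** Charge the users of period $k$ according to (2).

The proof of Theorem 1 shows that these steps need only a bounded window of requests.

## 3. Online mobility resource allocation

Section 3.1 gives conditions on the views that ensure incentive-compatibility, feasibility and high welfare. Section 3.2 constructs such views, and Section 3.3 derives the competitive ratio.

### 3.1. Conditions on the views

**Proposition 1.** *Suppose that, for every $k$, the view $f^k$ does not depend on the requests of period $k$. Then the mechanism is IC, and $0\le p_i\le b_i(s_i)$ for every user.*

*Proof.* Removing user $i$'s bundle from $x(f)$ preserves feasibility and adds no toll, so $p_i\ge0$. Since $\Phi_f^{-i}\le F_f(x(f))$, we also have $p_i\le b_i(s_i)$. Her utility when truthful is $\max F_f-\Phi_f^{-i}\ge0$.

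A report with a false departure slot gives her zero value, and hence utility at most zero.

A false report with the true departure slot leaves $f$ and $\Phi_f^{-i}$ unchanged. Let $F'_f$ be the objective under this report, $x'$ its selected solution, and $s'$ her bundle. Her utility is
$$\big[v_i(s')+F'_f(x')-b'_i(s')\big]-\Phi_f^{-i}.$$
In $x'$, we can replace $s'$ by a bundle on her true list, or by nothing, without lowering her value or using more resources. The result is feasible for the truthful problem, and its objective is at least the bracketed term. That term is therefore at most $\max F_f$. ∎

Write $\tau_k=f^k_k$ for the toll that period $k$ sees on itself.

**Definition 2.** The views are *compatible* if, for every $k$, at least one of the following holds:

(i) $f^k=f^{k+1}$.

(ii) $w_k\le\tau_k$ or $w_{k+1}\le\tau_{k+1}$.

(iii) For some labeling $\{u,u'\}=\{k,k+1\}$, the view $f^u$ is obtained from $f^{u'}$ by raising the toll on $u$, and $w_{u'}\le\tau_u$.

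**Lemma 2.** *If the views are compatible, the implemented allocation is feasible.*

*Proof.* By (F), it suffices to check consecutive periods. In case (i), both follow the same feasible solution. In case (ii), one of them is empty by Lemma 1(a). In case (iii), either period $u$ is empty, or both follow the same solution by Lemma 1(b). ∎

**Lemma 3.** *If the views are compatible, the welfare under truthful reporting is at least $\mathrm{OPT}-7\sum_k\tau_k$.*

*Proof.* Whenever $f^k\neq f^{k+1}$, case (ii) or (iii) gives a period in $\{k,k+1\}$ of weight at most $\tau_k+\tau_{k+1}$. Mark one such period. The set $Z$ of marked periods satisfies
$$\sum_{k\in Z}w_k\le2\sum_k\tau_k.\tag{3}$$

Let $I$ be a maximal interval of unmarked periods, and let $\partial I\subseteq Z$ be its at most two neighbors. All periods in $I$ have the same view $f$. In particular, $f_k=\tau_k$ for $k\in I$.

Let $x^*$ attain $\mathrm{OPT}$. Define $y$ to equal $x^*$ on $I$, $\emptyset$ on $\partial I$, and $x(f)$ elsewhere. It is feasible by (F), so $F_f(x(f))\ge F_f(y)$. The terms outside $I\cup\partial I$ cancel. Since tolls are nonnegative, we obtain
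$$\sum_{k\in I}V_k(x_k(f))+\sum_{k\in\partial I}w_k\ \ge\ \sum_{k\in I}\big(V_k(x_k^*)-\tau_k\big).$$

Now sum over all such $I$. Each marked period borders at most two intervals and contributes at most its weight to $\mathrm{OPT}$. The welfare is therefore at least $\mathrm{OPT}-3\sum_{k\in Z}w_k-\sum_k\tau_k$, and (3) completes the proof. ∎

### 3.2. Online algorithm for the tolls

Fix an integer $\lambda\ge2$, and set
$$n=\lceil2\lambda^2\log_2\lambda\rceil,\qquad e=3n+1.$$
Group the periods into consecutive *rounds* of $3n+2$ periods.

Within a given round, index periods by their *positions* $0,1,\dots,e$. Periods before the round have negative positions, and periods after it have positions above $e$. The interior positions form $n$ triples $(3j-2,\,3j-1,\,3j)$ for $j=1,\dots,n$. Write
$$\alpha_j=w_{3j-2},\qquad\beta_j=w_{3j-1},\qquad\gamma_j=w_{3j}.$$
Let $S_j=w_0+\dots+w_{3j-3}$ for $1\le j\le n+1$, and let $T=w_0+\dots+w_e$.

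**Definition 3.** Triple $j$ is *light* if $\max(\alpha_j,\beta_j)\le S_j/\lambda^2$. Its *forward toll* $G_j$ and *backward toll* $H_j$ are
$$G_j=\begin{cases}S_j/\lambda&\text{if triple }j\text{ is light},\\0&\text{otherwise},\end{cases}\qquad\quad H_j=\begin{cases}\gamma_j/\lambda&\text{if }\beta_j\le\gamma_j/\lambda,\\0&\text{otherwise}.\end{cases}$$

- Position $3j$ is a *forward cut* if triple $j$ is light and $\gamma_j\le S_j/\lambda$.
- Position $3j-2$ is a *backward cut* if $\max(\alpha_j,\beta_j)\le\gamma_j/\lambda$.

The toll $G_j$ would close a forward cut, and the toll $H_j$ would close a backward cut. The next lemma is the key step: a period heavy enough to exceed its forward toll creates a backward cut just before it.

**Lemma 4.**

(a) *Every light triple contains a forward cut or a backward cut.*

(b) *If the round has no forward cut, then $T\ge\lambda^2w_0$.*

*Proof.* (a) If triple $j$ is light and $3j$ is not a forward cut, then $\gamma_j/\lambda>S_j/\lambda^2\ge\max(\alpha_j,\beta_j)$.

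(b) For each $j$, either triple $j$ is not light or $\gamma_j>S_j/\lambda$. In both cases $S_{j+1}\ge(1+\lambda^{-2})S_j$. Since $S_1=w_0$ and $1+a\ge2^a$ for $a\in[0,1]$,
$$T\ge S_{n+1}\ge2^{n/\lambda^2}w_0\ge\lambda^2w_0.\qquad∎$$

**Algorithm 1** (the tolls that the period at position $k\in\mathbb Z$ sees in a given round).

1. *Status.* Call $k$ *early* if there is a backward cut at a position greater than $k$. Call it *late* if it is not early and there is a forward cut at a position less than $k$. Otherwise call it *central*.
2. *Backward tolls.* For each $j$ with $3j-2\ge k$, put $H_j$ on position $3j-2$.
3. *Forward tolls.* If $k$ is central, then for each $j$ with $3j\le k$, put $G_j$ on position $3j$.
4. *End tolls.* If $k$ is late, put $w_0$ on position $0$. Otherwise put $\mu^k/\lambda$ on position $0$ and $\mu^k$ on position $e$, where
$$\mu^0=w_e,\qquad\mu^e=\lambda w_0,\qquad\mu^k=\min(\lambda w_0,w_e)\ \text{ for }k\notin\{0,e\}.$$
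5. Set all other tolls in the round to zero.

The view of a period is obtained by applying Algorithm 1 to every round.

The three kinds of toll have separate roles. The end tolls ensure that every period outside the round sees a closed period in it. The toll $\lambda w_0$ on position $e$ is affordable if there is no forward cut, and it is waived otherwise. The forward tolls could be large in total, but the backward cuts allow all but two of them to be waived.

The end tolls resemble trade reduction, in which an excluded bid prices the others (McAfee, 1992). Computing each bidder's auction parameters from the other bids follows Goldberg and Hartline (2003) and Aggarwal et al. (2005).

**Lemma 5.** *The view of a period does not depend on that period's requests. It has a closed period in every round other than the period's own.*

*Proof.* Consider the period at position $k$ in its own round.

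- A backward cut after $k$, and each toll in line 2, depend only on weights after $k$.
- A forward cut before $k$, and each toll in line 3, depend only on weights before $k$.
- In line 4, $\mu^k$ does not involve $w_k$, and position $0$ is never late.

The tolls in any other round depend only on that round's weights. This proves the first claim.

Now let $k$ lie outside the round. If $k$ is late, position $0$ is closed. Otherwise, either $\mu^k=\lambda w_0$, which closes position $0$, or $\mu^k=w_e$, which closes position $e$. ∎

**Lemma 6.** *The views produced by Algorithm 1 are compatible.*

*Proof.* Take two consecutive periods for which (ii) fails. Fix any round, and let $k$ and $k+1$ be their positions relative to it.

Their statuses can differ only in two cases.

- Position $k+1=3j-2$ is a backward cut. Then $\tau_{k+1}=\gamma_j/\lambda\ge w_{k+1}$.
- Position $k=3j$ is a forward cut and is central. Then $\tau_k=S_j/\lambda\ge w_k$.

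Both cases give (ii), so the statuses agree.

Their end tolls can then differ only if neither is late and $\mu^u\ne\min(\lambda w_0,w_e)$ for some $u\in\{k,k+1\}$. If $u=0$, this means $w_0<w_e/\lambda=\tau_0$. If $u=e$, it means $w_e<\lambda w_0=\tau_e$. Both cases again give (ii), so the end tolls agree.

This holds in every round. Thus the two views can differ only when both periods lie in one triple $j$, and then in just one of the following ways.

- We have $k=3j-2$ and $H_j>0$. The only difference is that $f^k$ has the toll $H_j$ on $k$. Moreover, $w_{k+1}=\beta_j\le\gamma_j/\lambda=\tau_k$.
- We have $k+1=3j$, both periods are central, and $G_j>0$. The only difference is that $f^{k+1}$ has the toll $G_j$ on $k+1$. Moreover, $w_k=\beta_j\le S_j/\lambda^2\le\tau_{k+1}$.

In either case (iii) holds. Otherwise (i) holds. ∎

**Lemma 7.** *In every round, $\sum_{k=0}^{e}\tau_k\le4T/\lambda$.*

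*Proof.* We have $\tau_0=w_e/\lambda$, $\tau_{3j-2}\le\gamma_j/\lambda$ and $\tau_{3j-1}=0$. These terms sum to at most $T/\lambda$.

Next, $\tau_{3j}>0$ requires that triple $j$ is light and position $3j$ is central. Suppose this holds for three indices $j<j'<j''$. By Lemma 4(a), triple $j'$ contains a cut. A backward cut would make position $3j$ early, and a forward cut would prevent position $3j''$ from being central. Hence at most two of the $\tau_{3j}$ are positive, and each is at most $T/\lambda$.

Finally, position $e$ is never early. If the round has a forward cut, then $e$ is late and $\tau_e=0$. Otherwise $\tau_e=\lambda w_0\le T/\lambda$ by Lemma 4(b). ∎

### 3.3. Competitive ratio

**Theorem 1.** *Consider the setting of Section 2.2, with trips of at most $L$ slots and one request with one departure slot per user. Let $\varepsilon\in(0,1)$ and $\lambda=\lceil56/\varepsilon\rceil$. The mechanism of Section 2.5 is deterministic, feasible and IC. Each payment lies between zero and the user's accepted bid. The competitive ratio is at least $1-\varepsilon$, and the horizon is*
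$$W=2(3n+2)L=O\!\left(\frac{L}{\varepsilon^{2}}\log\frac2\varepsilon\right).$$

*Proof.* Lemma 5 and Proposition 1 give IC and the payment bounds. Lemmas 6 and 2 give feasibility. Summing Lemma 7 over all rounds and using (1) gives $\sum_k\tau_k\le8\,\mathrm{OPT}/\lambda$. By Lemma 3, the welfare is at least
$$(1-56/\lambda)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

For the horizon, let period $k$ lie in round $r$. By Lemma 5, $f^k$ has a closed period $z$ in round $r+1$. The choice of $z$ and all tolls up to $z$ are determined by rounds $1,\dots,r+1$. By Lemma 1(a), so is $x_k(f^k)$.

Both maximizations in (2) split at $z$, and their parts after $z$ cancel. The payments are therefore determined by the same rounds. Round $r+1$ ends within $2(3n+2)L$ slots of any slot in round $r$. ∎

If $r\ge2$, the view also has a closed period in round $r-1$. Each optimization therefore covers at most three rounds.

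Model 1 contains the knapsack problem. It can be made tractable by restricting the range of allocations, adapting an idea of Dobzinski and Nisan (2010) and Krysta et al. (2015).

**Corollary 1.** *For fixed $\varepsilon$, $L$ and $|\mathcal M|$, and rational data, there is a polynomial-time mechanism with the properties in Theorem 1, except that its competitive ratio is $1-2\varepsilon$.*

*Proof.* The users of one period can use at most $d=2L|\mathcal M|$ resource-slot pairs, which we call coordinates. Let $h=\lceil d/\varepsilon\rceil$, and let $N_k$ be the number of requests in period $k$.

A *padded allocation* for period $k$ is an allocation together with a set of at most $h$ served users, called exact. For each coordinate $c$, let $q_c$ be the largest quantity taken by a non-exact user. If $q_c>0$, let $u_c$ be the least number of the form $2^a$, $a\in\mathbb Z$, with $2N_ku_c\ge q_c$. Round the non-exact quantities up to multiples of $u_c$, and judge feasibility by these padded loads. Property (F) still holds. Removing or shrinking a bundle cannot raise a padded load, because the grids are nested.

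*Loss of value.* Start from an optimal allocation. In each period, make the $h$ most valuable served users exact, or all of them if there are fewer. For each coordinate, select a non-exact user with the largest quantity, if there is one. Remove all selected users. The padding in a coordinate is now at most $N_ku_c$, which is at most the quantity removed there. The result is feasible and loses at most a fraction $d/h\le\varepsilon$ of the value.

*Computation.* In each period, enumerate the exact users, their bundles and the units $u_c$, including the case that no non-exact user takes coordinate $c$. There are polynomially many choices. For each choice, allow the other users only bundles that need at most $2N_k$ units in each coordinate. Dynamic programming then finds the best allocation for every vector of unit totals in $\{0,\dots,2N_k^2\}^d$.

This yields a polynomial list in which every padded allocation is matched by an entry with at least its value and no larger padded loads. Let $X_k$ consist of $\emptyset$ and the feasible entries. Model 1 becomes a longest-path problem, and its optimum equals the optimum over all padded allocations. The same holds for $\Phi_f^{-i}$ after recomputing the list with user $i$ unserved.

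*Incentives and welfare.* A misreport with the true departure slot leaves $N_k$ unchanged, so the proof of Proposition 1 applies. Inequality (1) and Lemmas 1–7 apply with the padded optimum in place of $\mathrm{OPT}$. The ratio is at least $(1-\varepsilon)^2\ge1-2\varepsilon$. ∎

## 4. Limits on rolling horizon configurations

In our mechanism, the bid of a rejected user can change the outcome for others. The first result shows that this is unavoidable and that it rules out the VCG family.

Fix $L\ge2$ and a horizon $W$. A *chain instance* has one resource of capacity one and users $1,\dots,W+2$. User $i$ needs the resource in slots $i$ and $i+1$ and has value $v_i\ge0$. An *affine maximizer* chooses, from a fixed family of feasible winner sets, a set $A$ that maximizes $\kappa_A+\sum_{i\in A}\omega_iv_i$. Here the constants $\kappa_A$ and $\omega_i>0$ do not depend on the values.

**Proposition 2.** *Suppose a deterministic IC mechanism with horizon $W$ has a positive competitive ratio on chain instances. Then some user can change whether user 1 is served by switching between two bids that are both rejected. Moreover, the mechanism is not an affine maximizer.*

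*Proof.* IC implies that user 1's allocation is monotone in $v_1$. So there is a threshold $\theta(v_2,\dots,v_{W+2})\ge0$ above which she is served and below which she is not. The positive ratio makes $\theta$ finite. It also makes $\theta$ nonconstant, because otherwise a fixed bid of user 1 would block an arbitrarily valuable user 2.

Let $k$ be the largest index on which $\theta$ depends. The horizon gives $k\le W+1$. Choose profiles $v$ and $v'$ that differ only in coordinate $k$ and satisfy $\theta(v)<\theta(v')$.

In both profiles, raise $v_{k+1}$ to a common value so large that the ratio forces user $k+1$ to be served whenever $v_1\le\theta(v')$. The thresholds do not change. For every $v_1\in(\theta(v),\theta(v'))$, user $k$ is now rejected under both profiles, while user 1 is served only under $v$. This proves the first claim.

Suppose the mechanism is an affine maximizer. A set that omits $k$ has the same objective under $v$ and $v'$. Among such sets, the best one containing user 1 and the best one omitting her must therefore tie for every $v_1$ in this interval. The first objective is strictly increasing in $v_1$ and the second is constant, which is a contradiction. ∎

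**Proposition 3.** *Let $L\ge2$. The following bounds hold with one resource for every online algorithm, even one that is randomized and ignores incentives.*

(a) *With $W=0$, the competitive ratio is at most $1/L$, however small the requests are relative to capacity.*

(b) *A competitive ratio of $1-\varepsilon$ requires $W\ge(L-1)\left(\frac1{2\varepsilon}-2\right)$.*

*Proof.* (a) Let the capacity be any positive integer $C$, and let $M>1$. In each slot $t\le L$, let $C$ users each request one unit for $L$ slots at value $M^t$. All these trips use slot $L$. So for some $t$, the expected number served from slot $t$ is at most $C/L$. If demand stops after that slot, the ratio is at most $1/L+1/M$. Let $M\to\infty$.

(b) Let the capacity be one. User $i\le N$ departs at slot $1+(i-1)(L-1)$ and needs the resource for $L$ slots, so only consecutive users conflict. The values are $1,2,2,\dots,2$, and $\mathrm{OPT}=N$. Rejecting user 1 loses at least $1$ when $N$ is odd. Serving her loses at least $1$ when $N$ is even.

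Put $h=\lfloor W/(L-1)\rfloor+1$. The decision on user 1 has the same distribution for $N=h$ and $N=h+1$. On one of these two instances, the expected loss is at least $1/2$. Hence $\varepsilon\ge1/(2(h+1))$, which gives the bound. ∎

## 5. Conclusion and remarks

### 5.1. Conclusion

For trips of bounded duration with one departure slot per user, advance booking reconciles three requirements: dominant-strategy incentives, deterministic decisions, and near-optimal welfare on every instance. No affine maximizer can achieve this. The mechanism succeeds because consecutive periods solve slightly different problems, and those problems differ only next to periods of small weight.

### 5.2. Remarks and future research

The optimal horizon is not determined here. It lies between order $L/\varepsilon$ and order $L\varepsilon^{-2}\log(2/\varepsilon)$. Randomized batching attains the lower bound, so it remains open whether deterministic IC mechanisms need a longer horizon. The constants in Theorem 1 are not optimized and are too large for direct deployment.

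The incentive proof requires each user to influence the weight of only one period. It does not cover users who accept departures in different periods, or who coordinate several requests. Extending the result to such users is the natural next question.
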